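\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf INFINITE ARMS BANDIT WITH COVARIATES:}
\vspace{2pt}
\centerline{\large\bf A PHASE TRANSITION AND THE OPTIMAL CONSTANT}
\vspace{.5cm}

\begin{quotation}
Berry et al.\ (1997), Bonald and Prouti\`ere (2013) and Chan and Hu (2018) determined the smallest regret of the infinite arms bandit problem when an arm is equally good for every subject.
We consider arms whose mean losses are random functions of a covariate.
Let $\beta$ be the tail exponent of the prior, and let $\delta$ be the dimension of the covariate divided by the smoothness of the arms.
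We show that the minimax regret over $n$ trials has exact order $n^{\beta/(\beta+1)}$ if $\delta<\beta$, $(n^{\beta}\log n\log\log n)^{1/(\beta+1)}$ if $\delta=\beta$, and $n^{\delta/(\delta+1)}$ if $\delta>\beta$.
Thus below a critical dimension, matching an arm to each subject costs only a constant factor.
One algorithm attains all three rates without knowing $\beta$ or $n$.
Below the critical dimension we also identify the leading constant of the Bayes regret for Bernoulli rewards.
For probit Gaussian process arms it gives regret $2\sqrt n$ in every dimension, against $\sqrt{2n}$ without covariates.
\end{quotation}

\section{Introduction}

Berry, Chen, Zame, Heath and Shepp (1997) studied a bandit with an unlimited supply of Bernoulli arms, and proved that under the uniform prior the regret after $n$ trials is asymptotically at least $\sqrt{2n}$.
Bonald and Prouti\`ere (2013) showed that this bound is sharp.
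Wang, Audibert and Munos (2008) treated bounded rewards, with priors under which an arm is within $z$ of the best possible with probability of order $z^\beta$.
Chan and Hu (2018) obtained the optimal constant in the rate $n^{\beta/(\beta+1)}$ for a wide class of rewards, using their confidence bound target (CBT) algorithm.
In all these papers the task is to find one good arm.

In many applications the best arm depends on the subject, who is described by a covariate.
With finitely many arms this problem goes back to Woodroofe (1979).
Its nonparametric theory was developed by Yang and Zhu (2002), Rigollet and Zeevi (2010) and Perchet and Rigollet (2013).
Chan and Hu draw attention to this development, but their model has no covariates.
Bayati, Hamidi, Johari and Khosravi (2020) examined many arms with covariates by simulation, and left the theory open.
We know of no earlier determination of the optimal regret when the arms are drawn from a prior on functions of a covariate and are unlimited in number.

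In this paper we determine it.
Let the covariate have dimension $d$, let the mean losses have smoothness $s$, and put $\delta=d/s$.
A separate search for a good arm in each small bin of covariates gives the rate $n^{D/(D+1)}$ with $D=\beta+\delta$.
We show that the correct value is $D=\max(\beta,\delta)$.
More precisely the minimax regret has the exact order
\begin{equation}\label{psi}
\psi_n=\begin{cases}
n^{\frac{\beta}{\beta+1}} & \mbox{if }\delta<\beta,\\
n^{\frac{\beta}{\beta+1}}(\log n\log\log n)^{\frac1{\beta+1}} & \mbox{if }\delta=\beta,\\
n^{\frac{\delta}{\delta+1}} & \mbox{if }\delta>\beta.
\end{cases}
\end{equation}
The simplest case, with one covariate, Lipschitz arms and $\beta=1$, is critical.
Its regret has order $\sqrt{n\log n\log\log n}$, whereas separate searches give $n^{2/3}$.

When $\delta<\beta$ the covariates affect only the constant, and we identify this constant for Bernoulli rewards under regularity conditions.
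It is the value of a screening problem for a single arm.
The optimal algorithm differs in kind from those without covariates, in that it fixes the number of arms in advance.

Two related problems rest on other structure.
Slivkins (2014) assumes known distances between the arms, and Krishnamurthy, Langford, Slivkins and Zhang (2020) compete with a given class of smoothed policies.
Here a new arm comes with no side information, and the comparison is with the best arm for each covariate.

The paper is arranged as follows.
Section 2 gives the model and Section 3 recalls earlier results.
Section 4 describes the algorithm, which we call tree CBT.
Section 5 states the lower bound, the upper bound and the optimal constant.
Section 6 removes the need to know the prior and the horizon.
The proofs are in Sections A--D.

\section{Problem set-up}

Let $x_1,x_2,\ldots$ be i.i.d.\ covariates with an arbitrary distribution $Q$ on $[0,1]^d$.
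We use the sup norm on $[0,1]^d$.
The arms $k=1,2,\ldots$ are i.i.d.\ and independent of the covariates.
An arm specifies, for each $x$, the distribution of a loss (one minus the reward) in $[0,1]$.
For arm $k$ this loss has mean $\mu_k(x)$, a continuous function of $x$.
We write $\mu$ for the mean function of a generic arm.

At trial $m$ we observe $x_m$, play an arm $I_m$ and observe its loss.
Given the arms, $x_m$ and $I_m$, this loss is independent of the past.
Algorithms may be randomized and may return to earlier arms.
New arms are taken in numerical order.
The regret is
\begin{equation}\label{Rn}
R_n=E\sum_{m=1}^n\mu_{I_m}(x_m),
\end{equation}
where the expectation includes the draw of the arms.
The Bayes regret $R_n^*$ is the infimum of $R_n$ over algorithms that know $n$, $Q$ and the prior.

We assume that there are positive constants $\beta,s,a_1,a_2$ and $L\ge1$ such that for all $x$:

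\smallskip
\noindent(A1) $P(\mu(x)\le z)\le a_1z^\beta$ for $z>0$.

\smallskip
\noindent(A2) $P(\mu(y)\le z+L\|y-x\|^s\mbox{ for all }y)\ge a_2z^\beta$ for $0<z\le1$.

\smallskip
By (A2), $\inf_k\mu_k(x)=0$ almost surely, so (\ref{Rn}) is the regret against the best arm for each covariate.
If the arms satisfy the H\"older condition $|\mu(x)-\mu(y)|\le L\|x-y\|^s$, then (A1) and (A2) say only that $P(\mu(x)\le z)$ has order $z^\beta$.
This is the assumption of Wang et al.\ (2008), made at each $x$.
The weaker form (A2) also covers Gaussian process priors, see Example 2.
Throughout, $\delta=d/s$.

\section{Preliminary background}

We write $a\wedge b=\min(a,b)$, $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
A \emph{cell of level $j$} is one of the $2^{jd}$ dyadic cubes of side $2^{-j}$ that partition $[0,1]^d$.
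The cells form a tree under inclusion, whose root has level $0$.

Consider Bernoulli losses without covariates, with a prior density that is asymptotic to $\alpha\beta z^{\beta-1}$ as $z\to0$, so that $P(\mu\le z)\sim\alpha z^\beta$.
The results of Bonald and Prouti\`ere (2013) and Chan and Hu (2018) can be written as
\begin{equation}\label{old}
R_n^*\sim n^{\frac{\beta}{\beta+1}}\min_{\kappa>0}\Big[\kappa+\frac{\beta}{\beta+1}(\kappa\alpha)^{-1/\beta}\Big].
\end{equation}
CBT attains (\ref{old}) by playing each arm until a lower confidence bound for its mean exceeds a target.
The first term in (\ref{old}) is the cost of the rejected arms, and the second is the cost of the arm that is kept.
The feature of CBT that we build on is that rejecting an arm takes a loss of order one, however small the target.
This is possible because losses are non-negative, so that good arms have small variance.

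With covariates, suppose that we aim for mean loss $z$ and run CBT separately in bins of side $z^{1/s}$.
There are $z^{-\delta}$ bins, and each rejects about $z^{-\beta}$ arms.
Balancing $z^{-\beta-\delta}$ against $nz$ gives the value $D=\beta+\delta$ mentioned in Section 1.

Perchet and Rigollet (2013) introduced, for finitely many arms, a scheme in which a cell eliminates arms and passes the rest to its children.
Slivkins (2014) used a related adaptive refinement.
We borrow this tree structure, and use in each cell a comparison with a target in the manner of CBT.

\section{Proposed methodology}

Tree CBT has two inputs, a number of arms $K\ge1$ and a depth $J\ge0$.
For $0\le j\le J$ let
\begin{equation}\label{par}
r_j=L2^{-js},\qquad h_j=6\log\big(2+j\wedge(J-j)\big),\qquad t_j=\lceil h_j/r_j\rceil.
\end{equation}
To \emph{test} an arm in a cell $B$ of level $j$, we play it on successive covariates that fall in $B$.
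If $j<J$, the arm is rejected as soon as its total loss in the test exceeds $4r_jt_j$, and it passes if it completes $t_j$ plays without being rejected.
If $j=J$, the arm is rejected as soon as its average loss in the test exceeds $4r_J$, and it passes if this never happens.

\medskip
\underline{Tree CBT}

\smallskip
The active cells partition $[0,1]^d$, and each has a list of arms.
Initially the root is active, and its list consists of $K$ new arms.
Each trial is handled by the active cell containing its covariate.
\begin{enumerate}
\item An active cell tests the arms on its list, one after another.
\item If all its tests have ended and some arms have passed, the cell is replaced by its $2^d$ children.
Each child receives the arms that passed as its list.
\item If all its arms are rejected, the cell plays the first arm on its list from then on.
We call these \emph{fallback} plays.
\end{enumerate}

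An arm passes a test of level $j$ with probability at most of order $2^{-js\beta}$, and there are $2^{jd}$ cells at that level.
The cost of examining one arm over the whole covariate space is therefore at most of order
\begin{equation}\label{lam}
\lambda_J=\sum_{j=0}^J2^{j(d-s\beta)}h_j.
\end{equation}
There are three cases.
If $\delta<\beta$, the first levels dominate, and $\lambda_J$ is bounded.
If $\delta>\beta$, the last levels dominate.
If $\delta=\beta$, all levels contribute.
The coefficients $h_j$ are bounded at both ends of the tree, and grow in between just enough for a good arm to pass all its tests with probability bounded away from zero.

To have a good arm at most covariates we need about $2^{Js\beta}$ arms.
By (\ref{lam}) the total cost of examining them has order
\begin{equation}\label{Psi}
\Psi(J):=2^{Js\beta}\lambda_J\asymp\begin{cases}
2^{Js\beta} & \mbox{if }\delta<\beta,\\
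2^{Jd}J\log J & \mbox{if }\delta=\beta,\\
2^{Jd} & \mbox{if }\delta>\beta.
\end{cases}
\end{equation}
Let $J_n$ be integers with $2^{J_ns}\asymp n/\psi_n$.
By (\ref{psi}) and (\ref{Psi}),
\begin{equation}\label{bal}
\Psi(J_n)\asymp n2^{-J_ns}\asymp\psi_n.
\end{equation}

\section{Optimality}

\subsection{Regret lower bound}

\begin{thm}\label{lower}
{\rm(a)} Under {\rm(A1)}, $R_n^*\ge cn^{\beta/(\beta+1)}$.

{\rm(b)} Let $Q$ be uniform.
For every $d\ge1$, $s>0$ and $\beta>0$ there is a prior with Bernoulli losses, satisfying {\rm(A1)} and {\rm(A2)}, for which $R_n^*\ge c\psi_n$ for all large $n$.
If $s\le1$, its arms satisfy $|\mu(x)-\mu(y)|\le\|x-y\|^s$.
\end{thm}

The prior in (b) does not depend on $n$, and the bound applies to algorithms that know it.

\subsection{Optimality of tree CBT}

\begin{thm}\label{upper}
Assume {\rm(A1)} and {\rm(A2)}.
Tree CBT with $J=J_n$ and $K=\lceil2^{Js\beta}\rceil$ has $R_n\le C\psi_n$ for all large $n$, uniformly over $Q$ and over priors with the given constants.
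\end{thm}

Theorems \ref{lower} and \ref{upper} show that $\psi_n$ is the minimax rate.
When $\delta<\beta$ it is also the order of the Bayes regret of every prior satisfying (A1) and (A2).
When $\delta\ge\beta$ some priors are easier than the worst case.

\subsection{The optimal constant}

Let $\delta<\beta$.
We consider the following conditions, in which limits are as $z\to0$.

\smallskip
\noindent(B1) The losses are Bernoulli and $\mu$ takes values in $(0,1)$.
For $Q$-almost every $x$, $z^{-\beta}P(\mu(x)\le z)\to\alpha(x)$, and the law of $\mu$ given $\mu(x)\le z$ converges weakly, in the uniform topology, to a law $\Pi_x$.

\smallskip
\noindent(B2) For $Q$-almost every $x$ and every $\epsilon>0$,
$$P\big(\mu(y)\le(1+\epsilon)z+L\|y-x\|^s\mbox{ for all }y\ \big|\ \mu(x)\le z\big)\to1.$$

\noindent(B3) For $Q\times Q$-almost every $(x,y)$, $P(\mu(x)\le z,\ \mu(y)\le z)=o(z^\beta)$.

\smallskip
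The law $\Pi_x$ describes an arm that is perfect at $x$.
Condition (B2) is automatic for H\"older arms.
Condition (B3) says that the covariates matter: the very best arms at two different covariates are usually different.

A \emph{$t$-step screening rule} is a possibly randomized procedure for one arm.
It watches a bounded number of i.i.d.\ covariates from $Q$, and decides after seeing each whether to play the arm or to skip at no cost.
The arm is \emph{retained} if it is played $t$ times, and the rule then stops.
Let $\lambda$ be the expected total loss of the rule when the arm is drawn from the prior.
Let $q(x)$ be the probability of retention when the arm is drawn from $\Pi_x$.
Define
\begin{equation}\label{At}
A_t=\inf\Big[\kappa\lambda+\Gamma\big(1+\tfrac1\beta\big)\int\big(\kappa\,\alpha(x)q(x)\big)^{-1/\beta}Q(dx)\Big],
\end{equation}
where the infimum is over $\kappa>0$ and $t$-step rules.
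Stopping a rule one play earlier does not increase $\lambda$ or decrease $q$.
Hence $A_t$ increases to a limit $A$.

\begin{thm}\label{const}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(B1)--(B3)}, with $\delta<\beta$.
Then $0<A<\infty$ and
$$R_n^*\sim An^{\frac{\beta}{\beta+1}}\quad\mbox{as }n\to\infty.$$
\end{thm}

The algorithm in the proof screens a fixed number of arms and sends those retained down the tree.
The constant is explicit when an arm that is excellent somewhere is fairly good everywhere.

\begin{cor}\label{cor}
If in Theorem {\rm\ref{const}} each $\Pi_x$ is the point mass at the zero function, then
$$A=\min_{\kappa>0}\Big[\kappa+\Gamma\big(1+\tfrac1\beta\big)\int\big(\kappa\,\alpha(x)\big)^{-1/\beta}Q(dx)\Big].$$
\end{cor}

This is (\ref{old}) with $\beta/(\beta+1)$ replaced by $\Gamma(1+1/\beta)$.
Without covariates one gains by stopping the search when a good arm turns up.
Under (B3), good and bad luck average out over the covariates, and this gain disappears.

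\smallskip
{\sc Example} 1.
Let $\mu(x)=(\eta+\|x-\xi\|)/3$, where $\eta$ and $\xi$ are independent and uniform on $(0,1)$ and $[0,1]^d$, and let $Q$ be uniform.
Each arm has a quality and a favorite covariate.
Here $s=1$ and $\beta=d+1>\delta$, and $\Pi_x$ is the point mass at $\|\cdot-x\|/3$.
The probability in (B3) is zero for $x\ne y$ and small $z$.
Theorem \ref{const} gives $R_n^*\sim An^{(d+1)/(d+2)}$.

\smallskip
{\sc Example} 2.
Let $\mu=\Phi(Z)$, where $\Phi$ is the standard normal distribution function and $Z$ is a continuous centered Gaussian field with unit variance.
Suppose that its correlation satisfies $0<\gamma(x,y)<1$ for $x\ne y$, and $1-\gamma(x,y)\le C\|x-y\|^\nu$ for some $\nu>0$.
This covers the squared exponential and Mat\'ern kernels.
Let the losses be Bernoulli and let $Q$ have no atoms.
We claim that in every dimension,
\begin{equation}\label{two}
R_n^*\sim2\sqrt n.
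\end{equation}

Each $\mu(x)$ is uniform, so (A1) holds with $\beta=1$, and $\alpha(x)=1$.
Write $z=\Phi(-u)$.
Condition (B3) is the asymptotic independence of normal extremes (Sibuya, 1960).
Indeed for $x\ne y$,
$$P(Z(x)+Z(y)\le-2u)=\Phi\Big(-u\sqrt{2/[1+\gamma(x,y)]}\Big)=o(z).$$
Next write $Z(y)=\gamma(x,y)Z(x)+W_x(y)$, where $W_x$ is independent of $Z(x)$.
By Kolmogorov's continuity criterion, with probability tending to one uniformly in $x$, we have $|W_x(y)|\le\sqrt u\,\|y-x\|^{\nu/3}$ for all $y$.
Suppose that this holds and that $Z(x)\le-u$.
With $\gamma_0=\min\gamma>0$ we get, for small $z$,
$$\sup_y\mu(y)\le\Phi(-\gamma_0u+\sqrt u)\le z^{\gamma_0^2/2}.$$
Thus $\Pi_x$ is the point mass at zero.
If $\|y-x\|^s\ge z^{\gamma_0^2/2}$, then $\mu(y)\le\|y-x\|^s$.
For the remaining $y$ we have $Z(y)\le-u+o(1/u)$, so $\mu(y)\le[1+o(1)]z$.
Hence (B2) holds uniformly in $x$, with $L=1$ and any $s$, and (A2) follows.
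Taking $s>d$ in Corollary \ref{cor} gives $A=\min_\kappa(\kappa+1/\kappa)=2$, which is (\ref{two}).

\section{Methodology for unknown priors}

The choice of $K$ and $J$ in Theorem \ref{upper} uses $\beta$ and $n$.
Both inputs can be chosen from the data instead.
A large fallback loss signals that $K$ is too small.
For the depth we follow the idea behind the empirical CBT of Chan and Hu, that the target should be comparable to the regret divided by the horizon.

\medskip
\underline{Empirical tree CBT}
\begin{enumerate}
\item A \emph{search of depth $J$} runs tree CBT with $K=1,2,4,\ldots$ in turn, each time with new arms.
A run is abandoned when its fallback loss exceeds $r_J$ times its number of trials.
\item A \emph{block of length $N$} makes attempts with budgets $b=1,2,4,\ldots$ in turn, until $N$ trials have been used in all.
An attempt is a new search of depth $J(b)=\min\{J\ge0:10Nr_J\le b\}$.
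It is abandoned when its total loss exceeds $b$.
\item Play blocks of lengths $1,2,4,\ldots$ in turn.
\end{enumerate}

\begin{thm}\label{adapt}
Assume {\rm(A1)} and {\rm(A2)}.

{\rm(a)} Empirical tree CBT, which uses only $d$, $L$ and $s$, has $R_n=O(\psi_n)$.

{\rm(b)} There is an algorithm that uses only $d$, for which $R_n=O(n^{\beta/(\beta+1)})$ if $\delta<\beta$, and $R_n\le n^{\delta/(\delta+1)+o(1)}$ if $\delta\ge\beta$.
\end{thm}

With finitely many arms, adaptation to unknown smoothness is in general impossible (Gur, Momeni and Wager, 2022).
Part (b) is possible because the best mean loss is known to be zero.
Locatelli and Carpentier (2018) found the same effect for continuum-armed bandits.

\appendix

\section{Proof of Theorem \ref{lower}}

{\sc Proof of} (a).
Let $K$ be the number of arms played.
By (A1), $\inf_xE\mu(x)\ge c$, so the first plays of the arms give $R_n\ge cEK$.
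Whether arm $k$ is played is decided before any of its losses is seen.
Hence $(\one_{\{K\ge k\}},x_m)$ is independent of $\mu_k$, and
$$P(\mu_{I_m}(x_m)\le z)\le\sum_kP(K\ge k,\ \mu_k(x_m)\le z)\le a_1z^\beta EK.$$
Choosing $z$ to make the right side $\frac12$ gives $R_n\ge cn(EK)^{-1/\beta}$.
The larger of the two bounds is at least $cn^{\beta/(\beta+1)}$. $\Box$

\medskip
For (b) we build the arms from the fractal percolation of Mandelbrot (1974), and change measure along one branch of the tree, as in Lyons, Pemantle and Peres (1995).
The use of nearly disjoint events at different scales to produce an iterated logarithm goes back to Farrell (1964), see also Chen and Li (2015).

\subsection{The prior}

Let $p=2^{-s\beta}$.
For each arm, mark each cell of level $j\ge1$ independently as open with probability $p$, and closed otherwise.
The root is open.
A cell is \emph{alive} if it and all its ancestors are open.
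A \emph{dead end} is a closed cell whose parent is alive.
Let $F_j$ be the union of the alive cells of level $j$.
With $\dist(x,\emptyset)=\infty$, define
$$f(x)=\sup_{j\ge1}\big[2^{-j}\wedge\dist(x,F_j)\big],\qquad\mu=\tfrac12f^s.$$
Then $f\le\frac12$, $\mu\le\frac12$, and $f$ is 1-Lipschitz.
Since $F_j$ decreases in $j$,
\begin{equation}\label{f}
\begin{split}
\dist(x,F_j)\le2^{-j}&\ \Rightarrow\ f(x)\le2^{-j},\\
f(x)<2^{-j}&\ \Rightarrow\ \dist(x,F_j)<2^{-j}.
\end{split}
\end{equation}
Say that a cell $B$ of level $j$ is \emph{near} $x$ if $\dist(x,B)<2^{-j}$.
At most $3^d$ cells of each level are near $x$.
By (\ref{f}), $P(f(x)\le2^{-j})\ge p^j$ and $P(f(x)<2^{-j})\le3^dp^j$.
Hence $P(\mu(x)\le z)$ has order $z^\beta$, uniformly in $x$.
Together with $\mu(y)\le2^s\mu(x)+2^s\|y-x\|^s$, this gives (A1) and (A2).
The H\"older property for $s\le1$ follows from the Lipschitz property of $f$.

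\subsection{Changes of measure}

Fix an algorithm, $n$ and $J$.
Fix also an arm $k\le n$ and a point $y$, and let $B_j(y)$ be the cell of level $j$ containing $y$.
Let $\omega$ denote the marks of all arms.
For $1\le j\le J$, obtain $\omega^j$ from $\omega$ by forcing $B_1(y),\ldots,B_{j-1}(y)$ open and $B_j(y)$ closed in arm $k$.
Obtain $\omega^*$ by forcing $B_1(y),\ldots,B_J(y)$ open in arm $k$.
Let $\mu^j$ and $\mu^*$ be the resulting mean functions of arm $k$.

The alive sets increase along $\omega^1,\ldots,\omega^J,\omega^*$.
Those of $\omega^j$ and $\omega^*$ differ only in cells contained in $B_j(y)$.
Therefore
\begin{equation}\label{local}
\mu^1\ge\cdots\ge\mu^J\ge\mu^*,\qquad\mu^j(x)=\mu^*(x)\mbox{ unless }B_j(y)\mbox{ is near }x.
\end{equation}

Let $P_j$ be the joint law of $\omega$ and the history, including the randomization of the algorithm, when $\omega$ is drawn from the prior and the algorithm is run against $\omega^j$.
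Define $P_*$ likewise.
Under $P_j$, the pair consisting of $\omega^j$ and the history is distributed as in the real experiment, given that $B_j(y)$ is a dead end of arm $k$.
This event has probability $p^{j-1}(1-p)$.
Similarly $P_*$ corresponds to the event, of probability $p^J$, that $B_J(y)$ is alive for arm $k$.

For a quantity depending on $k$ and $y$, write $\av{\cdot}=\sum_{k=1}^n\int(\cdot)\,dy$.
Let
$$H_j=\sum_{m\le n:\,I_m=k}(\mu^j-\mu^*)(x_m),\qquad G_j=\{H_j\ge1\},\qquad q_j=\av{P_*(G_j)}.$$
Informally, $G_j$ is the event that the algorithm has examined arm $k$ around $y$ down to level $j$.
By (\ref{local}), $G_j$ and $q_j$ decrease in $j$.

\begin{lem}\label{com}
There is an integer $j_0$, depending only on $d$ and $p$, such that:

{\rm(i)} $\av{P_j(G_i)}\le Cp^{-j}2^{-id}R_n$ for $1\le j\le i\le J$.

{\rm(ii)} $\av{P_j(G_j)}\ge e^{-3}q_j$ for $1\le j\le J$.

{\rm(iii)} If $R_n\le n2^{-Js}/4$, then $q_j\ge cp^{-J}$ for $1\le j\le J-j_0$.
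\end{lem}

{\sc Proof}.
By Markov's inequality and (\ref{local}),
$$P_j(G_i)\le E_j\sum_{m:\,I_m=k}\mu^j(x_m)\one_{\{B_i(y)\text{ is near }x_m\}}.$$
For each $x$, the points $y$ with $B_i(y)$ near $x$ have volume at most $3^d2^{-id}$.
Removing the conditioning gives $p^{j-1}(1-p)\av{P_j(G_i)}\le3^d2^{-id}R_n$, which is (i).

Since $\mu^*\le\mu^j\le\frac12$, either outcome of a play of arm $k$ at $x$ is at least $\exp[-2(\mu^j-\mu^*)(x)]$ times as likely under $P_j$ as under $P_*$.
When the partial sums of $H_j$ first reach 1 they are at most $\frac32$.
Comparing likelihoods at that time gives (ii).
Comparing them at time $n$ gives, for any $W\ge0$,
\begin{equation}\label{W}
E_*(W\one_{G_j^c})\le e^2E_jW.
\end{equation}

Let $I_m(x)$ be the arm that would be played at trial $m$ if $x_m$ were $x$, and take
$$W=\frac{2^{Jd}}n\sum_{m=1}^n\int\one_{\{I_m(x)=k,\ B_J(y)\text{ is near }x\}}\,dx.$$
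For every history, $W\le3^d$ and $\av W\le3^d$.
Hence $p^{j-1}(1-p)\av{E_jW}\le3^d$.

A trial at which the arm played has $f(x_m)\ge2^{-J}$ costs at least $2^{-Js}/2$.
Under the hypothesis of (iii) the expected number of such trials is at most $n/2$.
At every other trial, by (\ref{f}), the arm played has an alive cell of level $J$ near $x_m$.
Since $x_m$ is uniform and independent of the arms and the past, $p^J\av{E_*W}\ge\frac12$.
By (\ref{W}),
$$3^dq_j\ge\av{E_*(W\one_{G_j})}\ge\tfrac12p^{-J}-\frac{e^23^d}{p^{j-1}(1-p)},$$
and (iii) follows for $j_0$ large. $\Box$

\medskip
Let ${\rm KL}$ denote Kullback--Leibler divergence.
The next lemma says that at the critical dimension, a unit of loss buys a bounded amount of information, summed over all levels.

\begin{lem}\label{KL}
If $p=2^{-d}$, then $\sum_{j=1}^J\av{{\rm KL}(P_j,P_*)}\le CR_n$.
\end{lem}

{\sc Proof}.
The divergence of Bernoulli($a$) from Bernoulli($b$) is at most $a\log(a/b)$ when $a\ge b$.
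For an arm with function $f$, let $f^y$ be its function after $B_1(y),\ldots,B_J(y)$ are forced open.
We apply the chain rule and remove the conditioning.
Since $p^{j-1}(1-p)$ is a constant multiple of the volume $2^{-jd}$ of a cell of level $j$,
\begin{equation}\label{chain}
\sum_{j=1}^J\av{{\rm KL}(P_j,P_*)}\le CE\sum_{m=1}^n\mu_{I_m}(x_m)\sum_B\frac1{|B|}\int_B\log_2\frac{f(x_m)}{f^y(x_m)}\,dy.
\end{equation}
Here $f$ belongs to arm $I_m$, $B$ ranges over its dead ends of level at most $J$, and trials with $f(x_m)=0$ contribute nothing.

Condition on the history and on the alive cells of all arms.
The marks strictly below a dead end are still i.i.d., because they affect no mean function.
It suffices to bound the conditional expectation of the sum over $B$ by a constant.

Write $x=x_m$, and define $l\ge1$ by $2^{-l-1}<f(x)\le2^{-l}$.
Only dead ends near $x$ contribute.
If such a dead end $B$ has level $j$, then $\dist(x,F_{j-1})<2^{-j}$, so $f(x)\le2^{-j}$ and $j\le l$.
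Let $y$ be uniform on $B$.
For $i\ge l$, let $N_i$ be the event that, after the forcing, some cell of level $i$ contained in $B$ is alive and near $x$.
We claim that
\begin{equation}\label{Ni}
\log_2\frac{f(x)}{f^y(x)}\le\sum_{i\ge l}\one_{N_i}.
\end{equation}
The supremum defining $f(x)$ is attained at an index at most $l$.
Since $\dist(x,F_i)$ increases in $i$, it follows that $f(x)=2^{-l}\wedge\dist(x,F_l)$.
Hence $f^y(x)<f(x)$ implies $N_l$.
For $i>l$, (\ref{f}) shows that before the forcing no alive cell of level $i$ is near $x$, and therefore that $f^y(x)<2^{-i}$ implies $N_i$.
These two facts give (\ref{Ni}).

Let $B'\subset B$ have level $i$, and let $u\in[j,i]$ be the largest level at which one cell contains both $B'$ and $y$.
A given value of $u$ has probability at most $2^{-(u-j)d}$.
Given $u$, the cell $B'$ is alive after the forcing with probability at most $p^{i-u}$.
Thus $P(N_i)\le3^d(i-j+1)2^{-(i-j)d}$.
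The conditional expectation of the sum over $B$ in (\ref{chain}) is therefore at most
$$9^d\sum_{j\le l}\sum_{i\ge l}(i-j+1)2^{-(i-j)d}\le9^d\sum_{v\ge0}(v+1)^22^{-vd}<\infty.\quad\Box$$

\medskip
{\sc Proof of} (b).
By (\ref{bal}) it suffices to show, for $J$ large, that $R_n\le n2^{-Js}/4$ implies $R_n\ge c\Psi(J)$.
Let $J'=J-j_0$.
By Lemma \ref{com},
\begin{equation}\label{each}
R_n\ge c(2^dp)^jq_j\quad\mbox{and}\quad q_j\ge cp^{-J}\qquad\mbox{for }1\le j\le J'.
\end{equation}
Taking $j=1$ gives $R_n\ge c2^{Js\beta}$, and taking $j=J'$ gives $R_n\ge c2^{Jd}$.
This settles $\delta\ne\beta$.

Let $\delta=\beta$, so that $p=2^{-d}$.
We may assume that $R_n\le J^22^{Jd}$.
Then (\ref{each}) gives $q_1\le CR_n\le CJ^2q_{J'}$.
Let $\ell=\lceil\sqrt J\rceil$, and for $1\le j\le J'-\ell$ put
$$u_j=\av{P_j(G_j\setminus G_{j+\ell})},\qquad v_j=\av{P_*(G_j\setminus G_{j+\ell})}=q_j-q_{j+\ell}.$$
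By Lemma \ref{com}, for $J$ large,
$$u_j\ge e^{-3}q_j-C2^{-\ell d}R_n\ge\tfrac12e^{-3}q_j.$$
On the other hand
$$\sum_j\frac{v_j}{q_j}\le\sum_j\log\frac{q_j}{q_{j+\ell}}\le\ell\log\frac{q_1}{q_{J'}}\le C\sqrt J\log J.$$
Hence for $J$ large, at least $J/2$ indices $j$ have $v_j\le J^{-1/3}q_j$.

For any event $G$, ${\rm KL}(P_j,P_*)\ge P_j(G)\log[P_j(G)/(eP_*(G))]$.
By the log-sum inequality, each of these $J/2$ indices satisfies
$$\av{{\rm KL}(P_j,P_*)}\ge u_j\log\frac{u_j}{ev_j}\ge cq_j\log J\ge c2^{Jd}\log J.$$
Lemma \ref{KL} now gives $R_n\ge c2^{Jd}J\log J$. $\Box$

\section{Proof of Theorem \ref{upper}}

We use three standard inequalities.
Let $S$ be a sum of independent variables in $[0,1]$.
If $ES\le M$ then $P(S\ge2M)\le e^{-M/3}$, and if $ES=M$ then $P(S\le M/2)\le e^{-M/8}$.
For i.i.d.\ non-negative $\xi_u$, the maximal inequality for reversed martingales gives
\begin{equation}\label{max}
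P(\xi_1+\cdots+\xi_t>at\mbox{ for some }t\ge1)\le E\xi_1/a.
\end{equation}

\begin{lem}\label{tree}
A run of tree CBT can be constructed together with random variables $V$, $\theta$ and $\xi_1,\xi_2,\ldots\ge0$, where the $\xi_u$ are conditionally i.i.d.\ with conditional mean $\theta$, so that the following hold.
For every $t$, the test loss in the first $t$ trials is at most $V+4r_Jt$, and the fallback loss is at most $\xi_1+\cdots+\xi_t$.
Moreover
$$EV\le CK\lambda_J,\qquad E\theta\le CK^{-1/\beta},$$
with $C$ depending only on $d,s,\beta,L,a_1,a_2$.
\end{lem}

Lemma \ref{tree} gives $R_n\le C(K\lambda_J+nr_J+nK^{-1/\beta})$, and Theorem \ref{upper} follows from (\ref{bal}).

\medskip
{\sc Proof of Lemma} \ref{tree}.
We ignore cells with $Q(B)=0$.
For each arm and each cell $B$, draw in advance a sequence of covariates from $Q(\cdot|B)$, with losses of that arm.
Given the arms, these sequences are i.i.d.\ and independent of each other.
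They determine the outcome of every possible test, independently over arms.
Say that an arm \emph{survives} $B$ if it passes in $B$ and in all ancestors of $B$.
The list of $B$ consists of the survivors of its parent, or of all $K$ arms if $B$ is the root.
Call $B$ \emph{exhausted} if its list is non-empty and it has no survivor.
The exhausted cells are disjoint.

At trial $u$ draw an independent point $x_u'$ from $Q$.
If it lies in an exhausted cell, let $\xi_u$ be a loss at $x_u'$ of the first arm on the list of that cell.
Otherwise let $\xi_u=0$.
If the active cell containing $x_u'$ is testing an arm, use the next covariate and loss drawn in advance for that arm and cell.
Otherwise use $x_u'$ and $\xi_u$.
This reproduces the law of tree CBT.
The $\xi_u$ are i.i.d.\ given the arms and the advance draws, and they dominate the fallback losses.

Let $\mu(B)=\int\mu\,dQ(\cdot|B)$.
If $\mu(B)\le z$, then $\mu\le2z$ on a set of $Q(\cdot|B)$-measure at least $\frac12$.
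By (A1) and Markov's inequality, $P(\mu(B)\le z)\le2a_1(2z)^\beta$.
Let $B$ have level $j<J$.
Given the arm, it passes in $B$ with probability at most $\exp[1-\mu(B)/(8r_j)]$.
This is trivial if $\mu(B)\le8r_j$, and follows otherwise from the lower tail bound and $t_j\ge1/r_j$.
Integrating,
\begin{equation}\label{pass}
P(\mbox{pass in }B)\le Cr_j^\beta,\qquad E[\mu(B)\one_{\{\text{pass in }B\}}]\le Cr_j^{\beta+1}.
\end{equation}

A test of level $j<J$ loses at most $4r_jt_j+1\le Ch_j$.
A test of level $J$ loses at most $1+4r_Ju$ in its first $u$ plays.
Let $V$ be the sum, over all cells and all arms on their lists, of $4r_jt_j+1$ at levels $j<J$ and of 1 at level $J$.
The bound on the test loss follows, and by (\ref{pass}),
$$EV\le CK\sum_{j=0}^J2^{jd}2^{-js\beta}h_j=CK\lambda_J.$$

Next let $B$ have level $j\le J$, and apply (A2) at a point of $B$ with $z=r_j\wedge1$.
On the event in (A2), $\mu\le2r_i$ on the cell of level $i$ containing $B$, for each $i\le j$.
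Such an arm is rejected there with probability at most $e^{-2h_i/3}$ if $i<J$, and at most $\frac12$ if $i=J$, by (\ref{max}).
Since $\sum_ie^{-2h_i/3}\le2\sum_{v\ge2}v^{-4}<\frac16$,
\begin{equation}\label{surv}
P(\mbox{an arm survives }B)\ge\tfrac13a_2(r_j\wedge1)^\beta\ge cr_j^\beta.
\end{equation}

The root is exhausted with probability at most $e^{-cK}$.
If another cell is exhausted and its first arm is $k$, then arm $k$ passes in the parent, and none of the other $K-1$ arms survives the cell.
By independence over arms, (\ref{pass}) and (\ref{surv}),
$$E\theta\le e^{-cK}+C\sum_{j<J}Kr_j^{\beta+1}e^{-cKr_j^\beta}.$$
The sum equals $K^{-1/\beta}\sum_j(Kr_j^\beta)^{1+1/\beta}e^{-cKr_j^\beta}$.
This is at most $CK^{-1/\beta}$, because the numbers $Kr_j^\beta$ form a geometric sequence. $\Box$

\section{Proofs of Theorem \ref{const} and Corollary \ref{cor}}

Let $z_n=n^{-1/(\beta+1)}$ and $N=nz_n=z_n^{-\beta}$.
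Let $\Pi$ be the prior law of $\mu$, and let $\underline\mu=\min_x\mu(x)>0$.
By (A1) and (A2), $a_2\le\alpha(x)\le a_1$.
Constants may now depend on the prior and on parameters that are held fixed as $n\to\infty$.
We use the identity
$$\int_0^\infty e^{-au^\beta}du=\Gamma\big(1+\tfrac1\beta\big)a^{-1/\beta}.$$

We also use two operations on a pair consisting of a rule and a number $\kappa$.
\emph{Padding by $\epsilon$} mixes the rule, in proportions $\kappa:\epsilon$, with the rule that always plays $t$ times, and replaces $\kappa$ by $\kappa+\epsilon$.
It adds $\epsilon$ to $\kappa q(x)$, and at most $\epsilon t$ to $\kappa\lambda$.
\emph{Repeating} restarts the rule, a bounded number of times, whenever it ends without having played the arm.
It multiplies $\lambda$ and $q$ by a common factor, which can be absorbed in $\kappa$.

\subsection{Lower bound}

Fix $t$.
We show that $\liminf R_n^*/N\ge A_t$.
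By Theorem \ref{upper} it suffices to consider algorithms with $R_n=O(N)$.
As in the proof of Theorem \ref{lower}(a), the number $K$ of arms played then has $EK=O(N)$.
Call an arm retained once it has been played $t$ times.

The algorithm defines a $t$-step rule as follows.
Choose $k$ uniformly from $\{1,\ldots,n\}$, and run the algorithm with the given arm as arm $k$, simulating all other arms.
Let $\lambda$ and $q$ belong to this rule, and let $\kappa=n/N$.
The first $t$ plays of all the arms together contribute $n\lambda=N\kappa\lambda$ to $R_n$.

For $u>0$, let $U_u$ be the set of $x$ such that $\mu_k(x)>uz_n$ for all arms $k$ retained by time $n$.
Fix $b>0$.
Let $g_m(x)$ be the minimum of $bz_n$ and of $\mu_k(x)$ over arms retained by time $m$.
If trial $m$ is not among the first $t$ plays of its arm, then it costs at least $g_{m-1}(x_m)$.
There are at most $tK$ other trials, and
$$Eg_{m-1}(x_m)\ge E\int g_n\,dQ=z_n\int_0^bEQ(U_u)\,du.$$
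Since $bz_ntEK=o(N)$,
\begin{equation}\label{split}
R_n/N\ge\kappa\lambda+\int_0^bEQ(U_u)\,du-o(1).
\end{equation}

The next lemma shows that adaptivity does not help in covering the covariate space.

\begin{lem}\label{cover}
For each $u>0$, $EQ(U_u)\ge\int\exp[-u^\beta\kappa\,\alpha(x)q(x)]\,Q(dx)-o(1)$.
\end{lem}

By (\ref{split}), Lemma \ref{cover}, bounded convergence and padding by $\epsilon$,
$$A_t\le R_n/N+\epsilon t+\int_b^\infty e^{-\epsilon a_2u^\beta}du+o(1).$$
Letting $n\to\infty$, then $b\to\infty$ and then $\epsilon\to0$ gives the lower bound.
It follows from Theorem \ref{upper} that $A<\infty$.

\medskip
{\sc Proof of Lemma} \ref{cover}.
Let $\mu_{(1)},\ldots,\mu_{(M)}$ be the mean functions of the retained arms, in order of retention.
Let ${\cal G}_i$ be generated by the history up to the $i$th retention (or up to $n$, if there is none) and by the mean functions of the arms retained earlier.
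Given the history, the arms are independent.
So on $\{i\le M\}$, the conditional law of $\mu_{(i)}$ given ${\cal G}_i$ is $w_i\,d\Pi$, where $w_i$ is the normalized likelihood of its first $t$ losses.

The normalizing constant is at least $E\{[\underline\mu\wedge(1-\max_x\mu(x))]^t\}>0$.
Hence the family ${\cal W}$ of possible $w_i$ is uniformly bounded, and uniformly Lipschitz as a function of $\mu$.
Let $p_i(x)=P(\mu_{(i)}(x)\le uz_n|{\cal G}_i)$ and $\Pi_x(w)=\int w\,d\Pi_x$.
By (A1), $p_i(x)\le C/N$.
Weak convergence is uniform over bounded Lipschitz families, so by (B1), for almost every $x$,
\begin{equation}\label{pi}
Np_i(x)=u^\beta\alpha(x)\Pi_x(w_i)+o(1),\quad\mbox{uniformly over }w_i\in{\cal W}.
\end{equation}

Fix $D>0$, let $M'=M\wedge\lfloor DN\rfloor$, and define
$$Y(x)=\prod_{i\le M'}\frac{\one_{\{\mu_{(i)}(x)>uz_n\}}}{1-p_i(x)},\qquad
\phi(x)=\exp\Big[-\frac{u^\beta\alpha(x)}N\sum_{i\le M'}\Pi_x(w_i)\Big].$$
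The partial products of $Y(x)$ form a martingale, so $EY(x)=1$.
Also $Y\le C$ for large $n$.
By (B3) and the boundedness of ${\cal W}$, for almost every $(x,y)$ each factor of $Y(x)Y(y)$ has conditional mean at most $1+o(1/N)$, with a non-random error term.
Hence $\limsup EY(x)Y(y)\le1$.
It follows that $\int_S(Y-1)\,dQ\to0$ in mean square for every Borel set $S$.
Since $Y$ is bounded, approximation by a finite set of simple functions gives
\begin{equation}\label{unif}
E\sup_{g\in{\cal F}}\Big|\int(Y-1)g\,dQ\Big|\to0
\end{equation}
for every totally bounded subset ${\cal F}$ of $L^1(Q)$.

An element $w$ of ${\cal W}$ is indexed by $t$ covariates and $t$ losses, which range over a compact set.
By dominated convergence, the function $x\mapsto\Pi_x(w)$ depends continuously on this index in $L^1(Q)$.
These functions therefore form a compact set, and the convex hull of this set and $0$ is totally bounded.
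Since $M'\le DN$, the random function $\phi$ lies in a totally bounded set that does not depend on $n$.
Thus (\ref{unif}) applies to $\phi$.

On $\{M\le DN\}$, the indicator of $U_u$ equals $Y(x)\prod_{i\le M'}[1-p_i(x)]$, which is $Y(x)\phi(x)+o(1)$ by (\ref{pi}).
Also $P(M>DN)\le EK/(DN)\le C/D$, with $C$ not depending on $D$.
Hence
$$EQ(U_u)\ge\int E\phi(x)\,Q(dx)-C/D-o(1).$$
Finally, when the $i$th retained arm is arm $k$, $\Pi_x(w_i)$ is the likelihood ratio of the history up to its retention, for $\mu_k$ drawn from $\Pi_x$ against $\Pi$.
Summing over $k$ gives $E\sum_{i\le M}\Pi_x(w_i)=nq(x)$.
By Jensen's inequality, $E\phi(x)\ge\exp[-u^\beta\kappa\,\alpha(x)q(x)]$.
Let $D\to\infty$. $\Box$

\subsection{Upper bound}

Fix $0<\epsilon<\frac12$.
At every level $j\ge0$ we use the test of at most $t_j$ plays from Section 4, but with $h_j=h\log(2+j)$.
Here $h\ge6$ is so large that $\sum_je^{-2h_j/3}\le\epsilon$.
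The bounds (\ref{pass}) remain valid.
Let $T(\mu)$ be the expected total test loss of an arm with mean function $\mu$ in the infinite tree.
Since $d<s\beta$,
$$ET(\mu)\le C\sum_{j\ge0}2^{j(d-s\beta)}h_j<\infty.$$

For a $t$-step rule, let $\rho(\mu)$ be the probability of retaining an arm with mean function $\mu$.
It is a Lipschitz function of $\mu$, and $q(x)=\Pi_x(\rho)$.
We have $\lambda\ge tE[\underline\mu\,\rho(\mu)]$.
If the rule plays the arm with probability at least $\frac12$, then also $\lambda\ge\frac12E\underline\mu$.
Hence we can fix $t$ so large that for all such rules,
\begin{equation}\label{rhoT}
E[\rho(\mu)T(\mu)]\le\epsilon\lambda+E[T(\mu)\one_{\{T(\mu)>\epsilon t\underline\mu\}}]\le2\epsilon\lambda.
\end{equation}
By repeating and then padding, we find such a rule and a $\kappa$ for which the expression in (\ref{At}) is at most $A+\epsilon$, and $\rho\ge\rho_0>0$.

Fix $\eta>0$ with $\eta(\beta+\delta)<(\beta-\delta)/(\beta+1)$.
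Choose levels $J$ and $J'$ with $r_J\asymp z_nn^\eta$ and $r_{J'}\asymp z_nn^{-\eta}$.
The algorithm has four stages.

\smallskip
\emph{Stage 1: a default for skipped covariates.}
Let $\epsilon'>0$.
By Theorem \ref{upper} there is an algorithm, and a trial not depending on $n$, at which its expected loss is at most $\epsilon'$.
Run that algorithm up to that trial, and freeze its assignment of arms to covariates.
The cost is $O(1)$.

\smallskip
\emph{Stage 2: screening.}
Apply the rule to $K=\lceil\kappa N\rceil$ new arms in turn.
On skipped covariates use the frozen assignment.
There are at most $CN$ trials in this stage, so for $\epsilon'$ small the skipped covariates cost at most $\epsilon N$.
The screening itself costs at most $K\lambda$.

\smallskip
\emph{Stage 3: the tree.}
Give the retained arms to the root, and test them as in tree CBT at levels $0,\ldots,J$.
A cell with no survivor plays an arbitrary arm.
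By (\ref{rhoT}) the tests cost at most $2\epsilon K\lambda$.

\smallskip
\emph{Stage 4: selection.}
A cell of level $J$ passes its survivors directly to its descendants of level $J'$.
Each of these plays each arm it receives until that arm has produced $\lceil\log^2n\rceil$ unit losses there.
It then plays, for the remaining trials, the arm that took longest to do so.
By (\ref{pass}) and the choice of $\eta$, these comparisons cost at most
$$CK2^{J'd}r_J^\beta\log^2n\le Cz_n^{-\delta}n^{\eta(\beta+\delta)}\log^2n=o(N).$$

It remains to bound the cost of the final assignment.
We draw the data of all tests and comparisons in advance, as in Lemma \ref{tree}.
Let $B$ be the cell of level $J'$ containing $x$.
Let $\nu(x)$ be the smallest $\mu_k(B)$ among the arms that $B$ receives, with $\nu(x)=1$ if there are none.
Each comparison estimates $\mu_k(B)$ by the average loss.
By Chernoff's bound, the relative error exceeds $\epsilon$ with probability at most $2e^{-c\log^2n}$.
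The number of comparisons is polynomial in $n$.
So the final assignment, including the cells with no survivor, costs at most
\begin{equation}\label{final}
\frac{1+\epsilon}{1-\epsilon}\,n\int E\nu(x)\,Q(dx)+o(1).
\end{equation}

Define $u_n$ by $(1+\epsilon)u_nz_n=r_J$.
For $0<u\le u_n$, let $\pi_n(x,u)$ be the probability that an arm satisfies
$$\mu(y)\le(1+\epsilon)uz_n+L\|y-x\|^s\quad\mbox{for all }y,$$
is retained, and reaches $B$.
Such an arm has $\mu(B)\le(1+\epsilon)uz_n+r_{J'}$.
A retained arm satisfying the displayed inequality reaches $B$ with probability at least $1-\epsilon$, by the argument for (\ref{surv}).
Hence (A2) gives $N\pi_n(x,u)\ge\frac12\rho_0a_2u^\beta$.
By (B1) and (B2), for almost every $x$,
$$\liminf_{n\to\infty}N\pi_n(x,u)\ge(1-\epsilon)u^\beta\alpha(x)q(x).$$
By independence over arms,
$$E\nu(x)\le r_{J'}+(1+\epsilon)z_n\int_0^{u_n}e^{-K\pi_n(x,u)}du+e^{-K\pi_n(x,u_n)}.$$
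The first and last terms are $o(z_n)$ uniformly in $x$.
The integrand is at most $e^{-cu^\beta}$, so by the reverse Fatou lemma,
$$\limsup_{n\to\infty}\frac1{z_n}\int E\nu\,dQ\le\frac{1+\epsilon}{(1-\epsilon)^{1/\beta}}\,\Gamma\big(1+\tfrac1\beta\big)\int(\kappa\alpha q)^{-1/\beta}dQ.$$
Adding (\ref{final}) to the costs of the four stages,
$$\limsup_{n\to\infty}\frac{R_n^*}N\le\frac{(1+\epsilon)^2}{(1-\epsilon)^{1+1/\beta}}(A+\epsilon)+\epsilon.$$
Letting $\epsilon\to0$ gives $R_n^*/N\to A$.
Theorem \ref{lower}(a) shows that $A>0$. $\Box$

\medskip
{\sc Proof of Corollary} \ref{cor}.
Here $q(x)=q$ is the probability of retaining an arm whose losses are all zero.
The rule that plays until the first unit loss, up to $t$ times, has $\lambda\le1$ and $q=1$.
This gives the upper bound on $A$.

Conversely, consider any rule.
The event that it would retain an arm whose losses are all zero depends only on the covariates and the randomization.
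On this event, an arm from the prior is played until it has produced a unit loss or has been played $t$ times.
Hence $\lambda\ge q[1-E(1-\underline\mu)^t]$.
Substitute this into (\ref{At}), replace $\kappa q$ by $\kappa$, and let $t\to\infty$. $\Box$

\section{Proof of Theorem \ref{adapt}}

{\sc Proof of} (a).
Consider a search of depth $J$.
By Lemma \ref{tree} and (\ref{max}), its run with $K=2^i$ arms, once started, is abandoned with probability at most $C2^{-i/\beta}/r_J$.
This is at most $\frac14$ for $i\ge i_0$, where $2^{i_0}\le C2^{Js\beta}$.
So run $i\ge i_0$ is started with probability at most $4^{i_0-i}$.

A run loses at most $V+1+5r_Jt$ in its first $t$ trials.
Let $V^*$ be the sum of $V+1$ over the runs that are started.
The search then loses at most $V^*+5r_Jt$ in its first $t$ trials, and
$$EV^*\le C\lambda_J\sum_{i\ge0}2^i(1\wedge4^{i_0-i})\le C\Psi(J).$$

Now consider a block of large length $N$.
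An attempt with budget $b$ loses at most $b+1$.
Since $5Nr_{J(b)}\le b/2$, it is abandoned only if $V^*>b/2$.
If $b\ge\psi_N$, then $J(b)\le J_N+C$, so $\Psi(J(b))\le C\psi_N$ by (\ref{Psi}) and (\ref{bal}).
By Markov's inequality, an attempt is abandoned with probability at most $\frac14$ once $b$ exceeds a constant multiple of $\psi_N$.
The budgets double, so the block has expected loss $O(\psi_N)$.
Summing over the blocks $N=2^i\le n$ gives $R_n=O(\psi_n)$. $\Box$

\medskip
{\sc Proof of} (b).
We equalize weighted losses across candidate algorithms, a simple form of regret balancing (Abbasi-Yadkori, Pacchiano and Phan, 2020).
List the pairs $(L_i,s_i)$, $i\ge1$, with $L_i$ a positive integer and $s_i$ a positive rational.
For each pair keep a copy of empirical tree CBT, with its own arms.
Let $S_i$ be the loss of copy $i$ so far.
Before seeing the covariate, give each trial to a copy minimizing $2^i(1+S_i)$.

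By considering the last use of copy $j$, we see that $2^jS_j\le2^i(1+S_i)$ at all times, for all $i$ and $j$.
The total loss is therefore at most $2^i(1+S_i)$ for every $i$.
Copy $i$ sees i.i.d.\ covariates for at most $n$ trials, so $ES_i$ is at most its regret over $n$ trials.

Since $\|y-x\|\le1$, (A2) remains true when $L$ is increased or $s$ is decreased.
Apply (a) to a copy with $L_i\ge L$ and $s_i<s$.
If $\delta<\beta$, choose $s_i$ with $d/s_i<\beta$.
Otherwise let $s_i$ be arbitrarily close to $s$. $\Box$

\end{document}
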